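\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Samp}{\mathsf{Samp}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{The Parallel Time of Diffusion Models:\\ Lipschitz Constant Times Network Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

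\begin{document}
\maketitle

\begin{abstract}
Picard iteration samples a diffusion model in a number of parallel rounds that is polylogarithmic in the dimension but grows with the Lipschitz constant $L$ of the score network. We determine what this constant measures. Up to polylogarithmic factors, latent diffusion models with an accurate $L$-Lipschitz score network of depth $\Delta$ generate \emph{exactly} the conditional distributions that polynomial-size circuits of depth $L\Delta$ can sample. The equality is unconditional and holds for all polynomially bounded $L$ and $\Delta$. Every parallel sampler can therefore be recast as Picard iteration on a diffusion model with only polylogarithmic slowdown. No method, including one that reads or distills the weights, can beat Picard iteration by more than polylogarithmic factors on all models unless it speeds up all circuits of that depth. For deterministic computations, the true score can be made globally Lipschitz as well, with an arbitrarily small loss in the exponent of $L$. The proof rests on a tree code that releases a hidden bit in a noise window of width $1/L$ and has a shallow $\tO(L)$-Lipschitz denoiser.
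\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} generates data by integrating a reverse-time equation whose drift is a neural network, often in a latent space followed by a decoder \cite{rombach}. Its latency is set by the number of network calls that must be made one after another. Shih et al.\ \cite{shih} proposed to overlap these calls by Picard iteration. Chen, Ren, Ying and Rotskoff \cite{cryr} proved that $\poly\log d$ rounds then suffice in dimension $d$. Their theorem for the SDE sampler assumes only that the data are normalized and that the learned score is accurate, bounded and Lipschitz. It treats the Lipschitz constant $L$ as fixed, and tracking $L$ through its block-length condition gives $\tO(L^2)$ rounds. Gupta, Cai and Chen \cite{gcc} obtain $\tO(L)$ rounds when the true score is also Lipschitz, and Zhou and Sugiyama \cite{zs} save a factor of $\log d$.

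Two questions follow. How much of parallel sampling do the assumptions of \cite{cryr} capture? And is the factor $L$ a cost of the model, or only of the algorithms we know?

Lower bounds are available when the score is an oracle. Xun and Price \cite{xp} show that $\widetilde\Omega(\sqrt d)$ queries can be necessary. Kou and Wang \cite{kw} show that $\widetilde\Omega(d^{1/3})$ rounds can be necessary, for an $O(d)$-Lipschitz estimate. Both hide large random codebooks behind the oracle, so they do not constrain a sampler that inspects or distills a polynomial-size network. In the circuit model, the results of \cite{liu,ssh,gap} suggest that accurate denoising adds little serial power. They concern outputs of fixed dimension, or deterministic data with exact scores.

We answer both questions with one identity:
\[
\text{parallel time}\;=\;\text{Lipschitz constant}\times\text{network depth}.
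\]
It holds up to polylogarithmic factors, as an equality between classes of distributions. Table~\ref{tab} compares it with earlier bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Sampler}&\textbf{Lipschitz score}&\textbf{Result}\\
\midrule
\cite{cryr,zs}&score oracle&learned&$\tO(L^2)$ rounds suffice\\
\cite{gcc}&score oracle&learned and true&$\tO(L)$ rounds suffice\\
\cite{auto}&exact denoiser oracle&not assumed&$\tO(\sqrt d)$ rounds suffice\\
\cite{kw}&score oracle&learned, $L=O(d)$&$\widetilde\Omega(d^{1/3})$ rounds needed\\
\textbf{Theorem~\ref{thm:main}}&any circuit&learned&equivalent to depth $L\Delta$\\
\textbf{Theorem~\ref{thm:true}}&any circuit&learned and true&simulates depth $L^{1-\beta}\Delta$, any $\beta>0$\\
\bottomrule
\end{tabular}
\caption{Parallel complexity of diffusion sampling. Here $\Delta$ is the depth of the score network. The last row concerns deterministic circuits.}
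\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}[leftmargin=1.5em]
\item We characterize the distributions generated under the assumptions of \cite{cryr}, for every Lipschitz constant and network depth (Theorem~\ref{thm:main}). The new direction turns any randomized circuit of depth $L\Delta$ into an accurate model with Lipschitz constant $\tO(L)$ and depth $\tO(\Delta)$.
\item We show that smoothness of the true score cannot lower the exponent of $L$, unless every polynomial-size circuit can be flattened to depth $n^{\beta}$ for every $\beta>0$ (Theorem~\ref{thm:true} and Corollary~\ref{cor:true}).
\item We construct tree codes of polynomial length whose critical window is inversely proportional to the Lipschitz constant of a shallow denoiser, up to polylogarithmic factors (Theorem~\ref{thm:gadget}).
\end{itemize}

\section{Preliminaries}

This section fixes the model and records the origin of the tools we use. All objects are families indexed by a prompt length $n$, taken large. From now on $\tO$ hides powers of $\log n$.

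\subsection{Diffusion Models}
The forward process is $dx_t=-\frac12x_t\,dt+dw_t$ with $x_0\sim p_0$, and $p_t$ is the law of $x_t$. Time always refers to this process. Thus $x_t=e^{-t/2}x_0+\sqrt{1-e^{-t}}\,\xi$ with $\xi$ standard Gaussian. Put $\gamma=1/(e^t-1)$ and $\alpha=\sqrt{\gamma(1+\gamma)}$. Then $y=\alpha x_t=\gamma x_0+\sqrt\gamma\,\xi$ is an observation at signal-to-noise ratio (SNR) $\gamma$, and Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
\nabla\log p_t(x)=-(1+\gamma)x+\alpha\,\E[x_0\mid y=\alpha x].
\end{equation}
Let $s_t$ be an estimate of this score. With horizon $T$, step $\epsilon$ and times $t_j=T-j\epsilon$, the exponential integrator starts at $Y_0\sim\mathcal N(0,I_d)$ and sets
\begin{equation}\label{eq:ei}
Y_{j+1}=e^{\epsilon/2}Y_j+2(e^{\epsilon/2}-1)\,s_{t_j}(Y_j)+\sqrt{e^\epsilon-1}\,\xi_j .
\end{equation}

\subsection{Parallel Sampling}
Picard iteration draws all the noise in \eqref{eq:ei} in advance, then repeatedly updates the whole path using scores evaluated on the previous path \cite{shih,acv,cryr}. Its convergence analysis is classical. It supplies the easy inclusion in our characterization.

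For the other inclusion we arrange blocks of coordinates so that they become informative one after another. This arrangement comes from the oracle lower bounds of \cite{kuw,agr,kw}, and the short intervals in which a feature is decided are the critical windows of \cite{lc}. Hiding a bit in a noisy random codeword goes back to Wyner \cite{wyner}. Sharpening a threshold by recursion is the idea behind Valiant's amplification \cite{valiant}, and doing so with parity and repetition underlies the polarization of \cite{sv,arikan}. We use the belief propagation formalism of \cite{ru}. Error-correcting codes were used to turn discrete steps into Lipschitz maps in \cite{rubinstein}. For diffusion language models, a simulation of parallel samplers appears in \cite{jhc}. Our task is to tie the width of a Gaussian window to the Lipschitz constant, with no polynomial loss and with a shallow denoiser.

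\subsection{Parallel Time Complexity}
Circuits are Boolean, nonuniform and of fan-in two. A \emph{target} is a family $\mu=(\mu^c)_{c\in\{\pm1\}^n}$ of laws on $\{\pm1\}^{n'}$, where $n'\le\poly(n)$. We call $c$ the prompt.

\begin{definition}[Parallel time]
A target belongs to $\Samp(D)$ if, for every $a>0$, some polynomial-size circuit of depth $\tO(D)$ maps each prompt $c$ and uniform random bits to an output within total variation $n^{-a}$ of $\mu^c$.
\end{definition}

A map with real arguments \emph{has depth $\tO(\Delta)$} if, for every polynomial $B=B(n)$, a polynomial-size circuit of depth $\tO(\Delta)$ evaluates it to within $2^{-B}$ on arguments in $2^{-B}\mathbb Z\cap[-B,B]$. Because circuits are nonuniform, a sampler may depend on the model in any way. In particular, distillation into any polynomial-size student is allowed, at no charge for training.

\section{Main Results}

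Section~\ref{sec:learned} gives the characterization under the hypotheses that \cite{cryr} use for the SDE sampler. Section~\ref{sec:true} adds a Lipschitz bound on the true score, as their ODE sampler requires.

\subsection{Lipschitz Learned Score}\label{sec:learned}

\subsubsection{Construction}\label{sec:construction}

\paragraph{Programs.} A \emph{program} of length $A$ and width $W$ is a random sequence $b^0,\dots,b^A\in\{\pm1\}^W$ in which $b^0$ is uniform and $b^\ell=F_\ell(b^{\ell-1})$. The maps $F_\ell:[-1,1]^W\to[-1,1]^W$ are $O(1)$-Lipschitz and may depend on the prompt. The output consists of the first $n'$ entries of $b^A$. We call $\ell$ the stage.

\paragraph{Broadcast Trees.} A \emph{tree} $\gT$ has root $o$, height $h$, and all its leaves at height zero. Nodes of equal height have the same type and parameters. Given the root spin, the spins $z_v\in\{\pm1\}$ are generated downwards:
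\begin{itemize}[leftmargin=1.5em]
\item A \emph{copy node} passes its spin to each of its children.
\item A \emph{parity node} of degree $k$ and strength $\rho\in(0,1]$ gives its children the spins $(z_u)$ with probability $2^{-k}(1+\rho z_v\prod_uz_u)$.
\end{itemize}
We observe $y=\gamma z+\sqrt\gamma\,\xi$, where $z$ is the vector of leaf spins. Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$, and define
\begin{gather*}
Z_v^\pm(y)=\E\Big[\exp\sum_{\text{leaves }i\preceq v}y_iz_i\ \Big|\ z_v=\pm1\Big],\qquad \lambda_v=\tfrac12\log\frac{Z_v^+}{Z_v^-},\qquad m_v=\tanh\lambda_v,\\
\Gamma_v=\|\nabla\lambda_v\|^2,\qquad H_v=\max_{u\preceq v}\Gamma_u,\qquad \theta_v(\gamma)=\E_\gamma[m_v^2].
\end{gather*}
So $m_v$ is the posterior mean of a uniform spin $z_v$ given the observations below it. The function $\theta=\theta_o$ measures how much is known about the root.

\begin{definition}[Gadget]\label{def:gadget}
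Let $A,q\ge2$ be integers. An $(A,q,\Lambda)$-\emph{gadget} is a tree with degrees $O(1)$ and height $O(\log(Aq))$, together with SNRs $0<\gamma_-<\gamma_+$, such that:
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3em]
\item $\gamma_+\le(1+\frac1{4A})\gamma_-$ and $\gamma_+=O(\log A)$;
\item $\theta(\gamma_-)\le e^{-2q}$ and $\theta(\gamma_+)\ge1-e^{-2q}$;
\item $\Prob_\gamma(H_o>\Lambda)\le|\gT|e^{-q}$ for every $\gamma$, where $|\gT|$ is the number of nodes;
\item the root is a parity node of degree two and strength one, and the nodes of height one are parity nodes of degree at least three.
\end{enumerate}
\end{definition}

\paragraph{Latent Distribution.} Let $\tau_\pm=\log(1+1/\gamma_\pm)$ and
\begin{equation}\label{eq:offset}
\tau_\ell=\tau_+-(A-\ell)(\tau_--\tau_+),\qquad 0\le\ell\le A.
\end{equation}
Run the program on the prompt $c$. Broadcast each bit $b_i^\ell$ down its own copy of the gadget, and run the forward process on the resulting leaves for time $\tau_\ell$. This gives a block $x_0^{\ell,i}$. The law of all blocks together is $p_0^c$. At time $t$, the leaves of stage $\ell$ are seen at SNR $1/(e^{t+\tau_\ell}-1)$. We write $\gamma$ and $\alpha$ for the corresponding diagonal scalings.

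\paragraph{Score Network.} Put $\varsigma_v=\mathbf 1[\text{the parent of $v$ is a parity node}]-\mathbf 1[\text{$v$ is a parity node}]$ and
\[
\chi_v=\min\{1,(2-H_v/\Lambda)_+\},\qquad \widetilde m_v=\chi_vm_v,\qquad \widetilde g_v=\chi_v\nabla\lambda_v .
\]
Let $\widetilde m^\ell=(\widetilde m_o(y^{\ell,i}))_{i\le W}$. The network guesses each stage from the one before, by $\widehat b^0=\widetilde m^0$ and $\widehat b^\ell=F_\ell(\widetilde m^{\ell-1})$. It returns
\begin{equation}\label{eq:network}
s_t^c(x)=-(1+\gamma)\clip_q(x)+\alpha\,\Phi(\alpha x),\qquad
\Phi^{\ell,i}(y)=\widehat b^\ell_i\,\widetilde g_o(y^{\ell,i})+\sum_{v}\varsigma_v(\widetilde m_v\widetilde g_v)(y^{\ell,i}),
\end{equation}
where $\clip_q$ truncates each coordinate to $[-q,q]$. The maps $F_\ell$ are applied side by side and are never composed. The decoder is $R_i(x)=\clip_1(2m_o(\alpha x^{A,i}))$ for $i\le n'$, with $\alpha$ taken at $t=0$.

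\subsubsection{Assumptions}

A \emph{model} for a target $\mu$ consists of laws $p_0^c$ on $\R^d$ with $d\le\poly(n)$, a score estimate $s_t^c$, and a decoder $R:\R^d\to[-1,1]^{n'}$. They must satisfy the following for every prompt.

\begin{assumption}[Accuracy $\delta$]\label{ass:acc}
For every $t>0$, $\E_{p_t^c}\|s_t^c-\nabla\log p_t^c\|^2\le\delta^2$.
\end{assumption}
\begin{assumption}[Isotropy]\label{ass:iso}
The law $p_0^c$ has mean zero and covariance $I_d$.
\end{assumption}
\begin{assumption}[Network with parameters $(L,\Delta)$]\label{ass:lip}
Uniformly in $t$, the map $s_t^c$ is bounded by $\poly(n)$ and is $\tO(L)$-Lipschitz on all of $\R^d$. The map $(c,t,x)\mapsto s_t^c(x)$ has depth $\tO(\Delta)$.
\end{assumption}
\begin{assumption}[Shallow decoder]\label{ass:dec}
The map $R$ does not depend on $c$, is $\poly(n)$-Lipschitz and has depth $\tO(1)$. For $x\sim p_0^c$, the law of $R(x)$ is within total variation $\delta$ of $\mu^c$.
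\end{assumption}

\begin{remark}
The first three assumptions imply Assumptions 3.1--3.3 of \cite{cryr} on every time grid, with $\delta_2^2=T\delta^2$. Some encoding is to be expected in a characterization, since a distribution can be easy to sample while its own score is hard to estimate \cite{mjsong,mv}.
\end{remark}

\subsubsection{Theoretical Guarantees}

Let $\Diff(L,\Delta)$ be the class of targets that, for every $a>0$, have a model with parameters $(L,\Delta)$ and accuracy $n^{-a}$.

\begin{theorem}[Parallel time of diffusion models]\label{thm:main}
For all polynomially bounded $L=L(n)\ge1$ and $\Delta=\Delta(n)\ge1$,
\[
\Diff(L,\Delta)=\Samp(L\Delta).
\]
The inclusion $\subseteq$ is achieved by Picard iteration, and the inclusion $\supseteq$ by the construction of Section~\ref{sec:construction}.
\end{theorem}

\begin{remark}
The theorem has three immediate consequences.
\begin{itemize}[leftmargin=1.5em]
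\item \emph{A converse to \cite{cryr}.} The class $\Diff(1,1)$, on which their algorithm takes polylogarithmic time, contains every target that any polynomial-size circuit samples in polylogarithmic time.
\item \emph{Optimality of Picard iteration.} All targets in $\Diff(L,\Delta)$ have samplers of depth $\tO(D)$ if and only if $\Samp(L\Delta)\subseteq\Samp(D)$. Since the decoder is shallow, the same obstruction applies to sampling the latent law $p_0^c$ itself.
\item \emph{An exchange rate.} Only the product $L\Delta$ matters. After a change of latent space, a network can be made smoother by any factor in return for that factor in depth, and conversely.
\end{itemize}
\end{remark}

\subsubsection{Proof Sketch}

The full proof is in Appendix~\ref{app:learned}. We cut the circuit into $\lceil L\rceil$ slices and pass its state between slices in encoded form. This gives a program of length $A=\tO(L)$. The offsets \eqref{eq:offset} ensure that whenever a stage carries any noticeable information, the preceding stage can already be decoded. One application of $F_\ell$ then gives the true score with high probability. The network may be wrong on inputs that do not encode a valid computation, but these have negligible mass.

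The Lipschitz constant of \eqref{eq:network} is $\tO(\Lambda)$, so the main task is a gadget with $\Lambda=\tO(A)$. The tree has about $\log A$ levels. Bounding the window and the gradient separately would lose a constant per level, and hence a power of $A$. We link the two instead:
\begin{enumerate}[leftmargin=2em]
\item Grow a tree with weak parity nodes, and stop as soon as $\E_\gamma\Gamma_o>A$ at some SNR $\gamma_*$.
\item Because the parity nodes are weak, all moments of $\Gamma_v$ are controlled by the first. Hence $H_o=\tO(A)$ with high probability at every SNR.
\item The slope $\theta'$ is comparable to $\E\Gamma_o$, and a Bochner-type identity gives $\theta''\ge-\tO(A^2)$. So $\theta$ gains $1/\poly\log A$ within distance $O(1/A)$ of $\gamma_*$.
\item Amplifying this gain to (G2) costs only polylogarithmic factors.
\end{enumerate}

\subsection{Lipschitz True Score}\label{sec:true}

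One might suspect that the serial power comes from a true score that is much rougher than the network. We show that it does not.

\subsubsection{Construction}
We keep Section~\ref{sec:construction} and change only the gadget. All parity nodes now have strength one, and they alternate with copy nodes of a large constant degree $N$. The bound $H_o\le\Lambda$ then holds at every point, so the cutoffs $\chi_v$ are identically one.

\subsubsection{Assumptions}
\begin{assumption}[Lipschitz true score]\label{ass:true}
For all $c$ and $t\ge0$, the map $\nabla\log p_t^c$ is $\tO(L)$-Lipschitz on all of $\R^d$, with the same $L$ as in Assumption~\ref{ass:lip}.
\end{assumption}
This is the Lipschitz part of Assumption 3.4 in \cite{cryr}. We do not impose its boundedness part, which excludes Gaussian tails.

\subsubsection{Theoretical Guarantees}
\begin{theorem}[Simulation with smooth data]\label{thm:true}
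Fix $\beta\in(0,1]$ and $a>0$, and let $L,\Delta\ge1$ be polynomially bounded. Suppose that $f:\{\pm1\}^n\to\{\pm1\}^{n'}$ has polynomial-size deterministic circuits of depth $\tO(L\Delta)$. Then the target that puts all mass on $f(c)$ has a model with parameters $(L^{1+\beta},\Delta)$ and accuracy $n^{-a}$ that also satisfies Assumption~\ref{ass:true}.
\end{theorem}

\begin{corollary}\label{cor:true}
Suppose that the following holds for some $\beta\in(0,1)$ and $a>0$, and for all polynomially bounded $L$. Whenever a target has a model with parameters $(L,1)$ and accuracy $n^{-a}$ satisfying Assumption~\ref{ass:true}, a polynomial-size circuit of depth $\tO(L^{1-\beta})$ samples it to total variation $1/3$. Then, for every $\beta'>0$, every Boolean function in $\mathsf{P}/\poly$ has polynomial-size circuits of depth $O(n^{\beta'})$.
\end{corollary}

Such a collapse would, for example, refute the conjectured sequentiality of repeated squaring \cite{rsw}.

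\subsubsection{Proof Sketch}
The details are in Appendix~\ref{app:true}. A copy node multiplies the worst-case value of $\Gamma$ by at most $N$, and a parity node never increases it. A Fourier positivity argument shows that the two together multiply the gap $\theta(\gamma_+)-\theta(\gamma_-)$ by at least $N/1600$, until it reaches a constant. For large $N$ the two growth exponents nearly agree. For a deterministic computation the latent law is a product over blocks, so the bound for one block controls the whole Hessian.

\section{Discussion and Conclusion}

The Lipschitz constant entered the analysis of parallel diffusion sampling as a condition for contraction. Theorem~\ref{thm:main} shows that it counts the sequential network calls that a model can put to use. A general speedup beyond Picard iteration must therefore rely on structure other than accuracy, isotropy and smoothness.

The result has limits. The equality of classes is unconditional, but a depth lower bound follows only if circuit depth does not collapse, and the equality shows that this hypothesis is necessary. The latent dimension is a large polynomial and the constants are not practical. Our networks have at least logarithmic depth, and they are accurate in $L^2$ rather than exact. It remains open whether the characterization holds for exact scores, and whether Theorem~\ref{thm:true} extends to randomized circuits or to $\beta=0$.

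\appendix

\section{Mathematical Background}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Gradients on a tree are taken in $y$. Sums and products over $u$ run over the children of the node $v$ under discussion. We put $Z_v=(Z_v^++Z_v^-)/2$, so that $Z_v^\pm=Z_v(1\pm m_v)$, and we write $Z=Z_o$ and $Z^\pm=Z_o^\pm$. Given $z_v=\pm1$, the observations below $v$ have density proportional to $Z_v^\pm$ with respect to $\mathcal N(0,\gamma I)$, with the same constant for both signs. Unless stated otherwise, the root spin is uniform. The symbols $C$, $O(\cdot)$ and $\lesssim$ hide constants that may depend on the degree bound of the tree and on $\beta$, but not on $A$, $W$ or $q$.

\subsection{Preliminaries}
We use three published results.

\begin{theorem}[Main theorem of \cite{benton}, on a uniform grid]\label{thm:benton}
Under Assumptions~\ref{ass:acc} and~\ref{ass:iso}, let $T\ge2$, $0<\epsilon\le\eta\le1$ and $M=(T-\eta)/\epsilon\in\mathbb N$. Then \eqref{eq:ei} satisfies
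\[
D_{\rm KL}(p_\eta\,\|\,\mathrm{Law}(Y_M))\lesssim T\delta^2+dT\epsilon/\eta^2+de^{-T}.
\]
\end{theorem}

\begin{theorem}[\cite{spielman}]\label{thm:code}
There is $\zeta>0$ such that, for every $S$, there are $W'=O(S)$ and maps $\mathrm{Enc}:\{\pm1\}^S\to\{\pm1\}^{W'}$ and $\mathrm{Dec}:\{\pm1\}^{W'}\to\{\pm1\}^S$ with the following properties. Both have polynomial-size circuits of depth $O(\log S)$. Moreover, $\mathrm{Dec}$ recovers $\sigma$ from any word that differs from $\mathrm{Enc}(\sigma)$ in at most $\zeta W'$ places.
\end{theorem}

\begin{theorem}[\cite{bch,rt}]\label{thm:arith}
Arithmetic operations, square roots and logarithms of $B$-digit numbers, and $\exp$, $\sin$, $\cos$ on $[-B,B]$, can be evaluated to within $2^{-B}$ by circuits of size $\poly(B)$ and depth $\poly\log B$.
\end{theorem}

\subsection{Helper Lemmas}

\begin{lemma}[Belief propagation]\label{lem:bp}
In a tree of height $h\ge1$ with bounded degrees, the following hold.
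\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item We have $\lambda_i=y_i$ at a leaf, $\lambda_v=\sum_u\lambda_u$ at a copy node, and $m_v=\rho\prod_um_u$ at a parity node. Moreover,
\begin{equation}\label{eq:logZ}
\log Z^\pm=\pm\lambda_o+\sum_v\varsigma_v\log\cosh\lambda_v .
\end{equation}
\item The entries of $\nabla\lambda_v$ lie in $[-1,1]$. At a copy node, $\Gamma_v=\sum_u\Gamma_u$. At a parity node,
\[
\Gamma_v\le\rho^2\max_u\Gamma_u\qquad\text{and}\qquad\Gamma_v\le\rho^2\sum_u\Gamma_u\prod_{u'\ne u}m_{u'}^2 .
\]
\item We have $\|\nabla^2\lambda_v\|\lesssim hH_v$. Both $\|\nabla^2\log Z\|$ and $\|\nabla^2\log Z^\pm\|$ are $O(h^2H_o)$.
\item The conditional law of $(z_vm_v,\Gamma_v,H_v)$ given $z_v$ does not depend on $z_v$. These triples are i.i.d.\ over the nodes of a given height. For uniform $z_v$, the law of $m_v$ is symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
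(a) At a copy node, $Z_v^\pm=\prod_uZ_u^\pm$. At a parity node, summing over the spins of the children gives $Z_v^\pm=(1\pm\rho\prod_um_u)\prod_uZ_u$. This proves the recursions. Let $U_v=\log Z_v-\log\cosh\lambda_v$, so that $\log Z_v^\pm=\pm\lambda_v+U_v$. Then $U_v=0$ at a leaf, $U_v=\sum_uU_u$ at a copy node, and $U_v=\sum_u(U_u+\log\cosh\lambda_u)-\log\cosh\lambda_v$ at a parity node. Unrolling gives \eqref{eq:logZ}.

(b) Different children depend on disjoint variables, so $\Gamma_v=\sum_u(\partial\lambda_v/\partial\lambda_u)^2\Gamma_u$. At a parity node,
\begin{equation}\label{eq:partial}
\frac{\partial\lambda_v}{\partial\lambda_u}=\rho\,\frac{1-m_u^2}{1-m_v^2}\prod_{u'\ne u}m_{u'},
\end{equation}
and the fraction is at most one. This gives the second inequality, and the bound on entries by the chain rule. For the first inequality, note that
\[
\sum_u(1-m_u^2)\prod_{u'\ne u}m_{u'}^2\le1-\prod_um_u^2\le1-m_v^2,
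\]
because exactly one failure among independent trials is no more likely than at least one. So the squares of \eqref{eq:partial} sum to at most $\rho^2$.

(c) At a parity node of degree $k$, the map $(\lambda_u)\mapsto\lambda_v$ is half the difference of two log-Laplace transforms of laws on $\{\pm1\}^k$. Its Hessian therefore has norm at most $k$. By the chain rule and disjointness of variables,
\[
\|\nabla^2\lambda_v\|\le\max_u\|\nabla^2\lambda_u\|+k\max_u\Gamma_u .
\]
At a copy node the last term is absent. This proves the first bound. Each term of \eqref{eq:logZ} then has Hessian of norm $O(hH_o)$, and terms of equal height involve disjoint variables. The same applies to $\log Z=\log\cosh\lambda_o+U_o$.

(d) Flip $z_v$. Recursively flip all children of each flipped copy node, and the first child of each flipped parity node. This exchanges the laws given $z_v=1$ and $z_v=-1$. By (a), the corresponding reflection of $y$ changes the sign of $\lambda$ at the flipped nodes and preserves it at the other nodes below $v$. So it preserves the triple. Finally, subtrees of equal height are independent given the spins at their roots.
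\end{proof}

\begin{lemma}[Derivatives in the SNR]\label{lem:deriv}
For every tree,
\[
\theta'=\E\|\nabla m_o\|^2=\E[(1-m_o^2)^2\Gamma_o],\qquad \theta''\ge-2\,\E\big[\|\nabla^2\log Z\|\,\Gamma_o\big].
\]
In particular, $\theta$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $\mathcal Lf=\frac12\operatorname{tr}\nabla^2f+\nabla\log Z\cdot\nabla f$. Since $\E[z\mid y]=\nabla\log Z$, Gaussian integration by parts gives $\frac{d}{d\gamma}\E f(y)=\E\,\mathcal Lf(y)$ for smooth $f$ with bounded derivatives. All derivatives of $m_o$ are bounded, being posterior cumulants of spins.

Both $Z$ and $Zm_o=(Z^+-Z^-)/2$ are eigenfunctions of the Laplacian, with eigenvalue equal to the number of leaves. Hence $\mathcal Lm_o=0$ and $\mathcal L(m_o^2)=\|\nabla m_o\|^2$. Differentiating $\mathcal Lm_o=0$ gives $\mathcal L\nabla m_o=-(\nabla^2\log Z)\nabla m_o$. Therefore
\[
\mathcal L\|\nabla m_o\|^2=\|\nabla^2m_o\|_F^2-2\,\nabla m_o^\top(\nabla^2\log Z)\nabla m_o .
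\]
Take expectations and use $\|\nabla m_o\|^2\le\Gamma_o$.
\end{proof}

\begin{lemma}[One level]\label{lem:level}
Let $u$ be a child of $v$. At a parity node of degree $k$, we have $\theta_v=\rho^2\theta_u^k$. At a copy node of degree $N$,
\begin{equation}\label{eq:copy}
(1-\theta_u)^N\le1-\theta_v\le(1-\theta_u)^{N/2}.
\end{equation}
If moreover $N\ge3$ is odd, then
\begin{equation}\label{eq:slope}
\theta_v'\ge\tfrac N2(1-\theta_v)\,\theta_u' .
\end{equation}
\end{lemma}

\begin{proof}
The parity formula follows from Lemma~\ref{lem:bp}(a) and (d). At a copy node, let $m=m_u$, and let $\bar m$ be the posterior mean of $z_v$ given the other $N-1$ subtrees. The joint law of the two groups of observations has density $1+m\bar m$ with respect to the product of its marginals. Write $\E^\otimes$ for expectation under that product, and note that
\[
1-m_v^2=\frac{(1-m^2)(1-\bar m^2)}{(1+m\bar m)^2}.
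\]
Under $\E^\otimes$ the sign of $\bar m$ is uniform, and $(1+x)^{-j}+(1-x)^{-j}\ge2$ for $|x|<1$ and $j>0$. Hence
\begin{align*}
1-\theta_v&=\E^\otimes\frac{(1-m^2)(1-\bar m^2)}{1+m\bar m}\ge(1-\theta_u)\,\E(1-\bar m^2),\\
\theta_v'&=N\,\E^\otimes\frac{(1-m^2)^2\,\Gamma_u\,(1-\bar m^2)^2}{(1+m\bar m)^3}\ge N\theta_u'\,\E(1-\bar m^2)^2 .
\end{align*}
The first line gives the lower bound in \eqref{eq:copy} by induction on $N$.

Let $\nu_j$ be the law of the sum of $\lambda$ over $j$ children, weighted by the $\sech$ of that sum. On the observation space, this weighting gives the geometric mean of the two conditional densities, which is a product over the children. So $\nu_j=\nu_1^{*j}$. The measure $\nu_1$ has mass $\E\sqrt{1-m^2}\le\sqrt{1-\theta_u}$, and $1-\theta_v=\int\sech\,d\nu_N$. This gives the upper bound in \eqref{eq:copy}.

Since $\nu_1$ is symmetric, its Fourier transform is real. Thus $\widehat\nu_{N-1}\ge0$ for odd $N$. The Fourier transform of $\sech$ is $\pi\sech(\pi\omega/2)$, and $\sech''=\sech-2\sech^3$. Therefore
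\[
2\,\E(1-\bar m^2)^2-\E(1-\bar m^2)=-\int\sech''\,d\nu_{N-1}=\frac12\int\omega^2\sech(\pi\omega/2)\,\widehat\nu_{N-1}(\omega)\,d\omega\ge0 .
\]
Jensen's inequality gives $\E(1-\bar m^2)\ge1-\theta_v$, and \eqref{eq:slope} follows.
\end{proof}

\section{Details for the Lipschitz Learned Score}\label{app:learned}

\subsection{Amplification}

To \emph{add a node} to a tree is to create a new root whose children carry copies of that tree. Added parity nodes have strength one unless stated otherwise.

\begin{lemma}\label{lem:amp}
Fix $\beta\in(0,1]$ and $\vartheta<1$. Suppose that a tree satisfies $\theta(\gamma_-)\le\vartheta$ and $\theta(\gamma_+)-\theta(\gamma_-)\ge g>0$, where $0<\gamma_-<\gamma_+$. For every $q\ge2$ one can add $O(\log(q/g))$ levels of bounded degree, the last a parity node of degree two, so that \textup{(G2)} holds. In the new tree, $H_o$ is everywhere at most $Cg^{-1-\beta}q^2$ times the largest value of $H$ over the copies of the old tree. The constants depend only on $\beta$ and $\vartheta$.
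\end{lemma}

\begin{proof}
Fix an odd $N\ge1600^{1+1/\beta}$. We first describe one step. Add a copy node of degree $N$. Let $e_\pm=1-\theta(\gamma_\pm)$ at this node, and let $l_\pm=-\log(1-e_\pm)$. Integrating \eqref{eq:slope} gives $e_+\le e^{-Ng/2}e_-$. Since $x\mapsto-\log(1-x)$ is convex and vanishes at zero, also $l_+\le e^{-Ng/2}l_-$.

Next add a parity node of degree $k=\lceil4/l_-\rceil$. The new values are $\theta(\gamma_\pm)=e^{-kl_\pm}$, so $\theta(\gamma_-)\le e^{-4}$. By \eqref{eq:copy}, the degree $k\le1+4/e_-$ is bounded by a constant, in this step and in all later ones.

If $l_-\le4$, then $kl_-\in[4,8]$, and the new gap is at least
\[
e^{-kl_-}(kl_--kl_+)\ge8e^{-8}(1-e^{-Ng/2}).
\]
If $l_->4$, then $k=1$ and the new gap is $e_--e_+\ge(1-e^{-4})(1-e^{-Ng/2})$. We have $8e^{-8}>1/400$ and $1-e^{-x}\ge\frac12\min\{x,1\}$. So in both cases the new gap is at least $\min\{Ng/1600,\,1/800\}$.

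After $\lceil\log(1/g)/\log(N/1600)\rceil$ steps the gap is at least $1/800$. One further step gives
\[
1-\theta(\gamma_+)\le ke_+\le5e^{-N/1600}\le1/32,\qquad\theta(\gamma_-)\le e^{-4}\le1/32 .
\]
By the choice of $N$, the product of the copy degrees used so far is at most $N^2g^{-1-\beta}$.

Now put $x=\max\{\theta(\gamma_-),1-\theta(\gamma_+)\}$. By Lemma~\ref{lem:level}, adding a copy node of degree four and then a parity node of degree two replaces $x$ by at most $16x^2$. Initially $16x\le1/2$, so $\lceil\log_2(3q)\rceil$ repetitions give (G2). They multiply the product of copy degrees by at most $36q^2$. The bound on $H_o$ follows from Lemma~\ref{lem:bp}(b).
\end{proof}

\subsection{The Gadget}

\begin{theorem}\label{thm:gadget}
For all integers $A,q\ge2$ there is an $(A,q,\Lambda)$-gadget with $\Lambda\le CA(q\log A)^C$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
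\textbf{Step 1: the core tree.} Let $\kappa=4\cdot5^8$ and $N=\kappa^2+1$. Start from a single leaf. In round $j$, add a parity node of degree $8$ and strength $\rho_j$, and then a copy node of degree $N$. Write $\theta_j$ and $\Gamma_j$ for the quantities at the root after round $j$. Choose $\gamma_0$ with $\theta_0(\gamma_0)=1/2$, and define $\rho_j$ by
\[
N\rho_j^2\,\theta_{j-1}(\gamma_0)^8=1/2 .
\]
By \eqref{eq:copy} and induction, $\theta_j(\gamma_0)\in[1-e^{-1/4},1/2]\subset[1/5,1/2]$. Hence $8N\rho_j^2\le\kappa$, and in particular $\rho_j\le1/2$. At $\gamma_0$, \eqref{eq:slope} gives
\[
\theta_j'\ge\tfrac N4\cdot8\rho_j^2\theta_{j-1}^7\theta_{j-1}'=\theta_{j-1}'/\theta_{j-1}\ge2\theta_{j-1}' .
\]
Also $\theta_0'(\gamma_0)\ge(1-\theta_0(\gamma_0))^2=1/4$. By Lemma~\ref{lem:deriv}, $\E_{\gamma_0}\Gamma_j\ge2^{j-2}$.

Let $r$ be the first round with $\sup_\gamma\E_\gamma\Gamma_r>A$. Since $\Gamma_0=1$, we have $1\le r\le\log_2A+3$. Call the tree after round $r$ the \emph{core}, and fix $\gamma_*$ with $\E_{\gamma_*}\Gamma_r>A$. By Lemma~\ref{lem:bp},
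\begin{equation}\label{eq:rec}
\Gamma_j\le\rho_j^2(X_1+\dots+X_J),\qquad J=8N,
\end{equation}
where the $X$'s are i.i.d.\ copies of $\Gamma_{j-1}$. Minimality of $r$ now gives $\E_\gamma\Gamma_j\le\kappa A$ for all $j\le r$ and all $\gamma$.

\textbf{Step 2: moments.} Fix $\gamma$, and let $\mathcal M_i=\max_{j\le r}\|\Gamma_j\|_{L^{2^i}}$, which is finite and at least one. Let $X_{(1)}\ge X_{(2)}$ be the two largest terms in \eqref{eq:rec}. The sum there is at most $X_{(1)}+JX_{(2)}$. For $p=2^i\ge2$, independence gives
\[
\E X_{(1)}^p\le J\,\E X_1^p,\qquad\E X_{(2)}^p\le J^2\big(\E X_1^{p/2}\big)^2 .
\]
Since $\rho_j^2\sqrt J\le\kappa/\sqrt J\le1/2$ and $\rho_j^2J^2\le\kappa J$, we obtain
\[
\|\Gamma_j\|_{L^p}\le\tfrac12\|\Gamma_{j-1}\|_{L^p}+\kappa J\,\|\Gamma_{j-1}\|_{L^{p/2}} .
\]
Thus $\mathcal M_i\le2\kappa J\mathcal M_{i-1}$. With $C_0=\log_2(2\kappa J)$, this yields
\begin{equation}\label{eq:moments}
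\|\Gamma_j\|_{L^p}\le\kappa A\,p^{C_0}\qquad\text{for all $\gamma$, all $j\le r$, and all powers of two $p$.}
\end{equation}
Parity nodes never increase $\Gamma$, so $H_o$ is the maximum of $\Gamma_v$ over the leaves and copy nodes. The core has $e^{O(r)}$ of these. Taking $p\ge2$ of order $r$ in \eqref{eq:moments} gives $\E_\gamma H_o^2\lesssim A^2r^{2C_0}$ for the core.

\textbf{Step 3: location of $\gamma_*$.} At a leaf, $\E(1-m^2)^2\le\E\sech y=e^{-\gamma/2}$. By \eqref{eq:partial} and $(1-\rho_1^2)^{-2}\le2$, we get $\E_\gamma\Gamma_1\le2\kappa e^{-\gamma/2}$. Then \eqref{eq:rec} gives $\E_\gamma\Gamma_r\le2\kappa^re^{-\gamma/2}$, so $\gamma_*\le2r\log\kappa$.

Next suppose that $\gamma\le1/\kappa$. Then $\theta_0\le\gamma$, because $\theta_0'\le1$. Inductively, $\theta_j\le\kappa\theta_{j-1}^8\le1/\kappa$. Lemma~\ref{lem:bp}(b) and (d) give $\E\Gamma_j\le\kappa\theta_{j-1}^7\E\Gamma_{j-1}$, so $\E\Gamma_r\le1$. Hence $\gamma_*>1/\kappa$.

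\textbf{Step 4: the slope persists.} At the root of the core, $|\lambda_o|\le N\operatorname{artanh}(1/2)\le N$. So $\theta_r\le\vartheta:=\tanh^2N$ at every SNR. Lemma~\ref{lem:deriv}, Lemma~\ref{lem:bp}(c) and Step~2 give
\[
\theta_r'(\gamma_*)\ge(1-\vartheta)^2A,\qquad\theta_r''(\gamma)\ge-CA^2r^{2C_0+2}\quad\text{for all }\gamma .
\]
Put $\gamma_-=\gamma_*$ and $\gamma_+=\gamma_*+1/(C_1Ar^{2C_0+2})$, with a sufficiently large absolute constant $C_1\ge4\kappa$. Then $\theta_r'\ge(1-\vartheta)^2A/2$ on $[\gamma_-,\gamma_+]$. Consequently
\[
g:=\theta_r(\gamma_+)-\theta_r(\gamma_-)\gtrsim r^{-2C_0-2}.
\]
Property (G1) follows from Step~3.

\textbf{Step 5: conclusion.} Apply Lemma~\ref{lem:amp} to the core with $\beta=1$. This gives (G2), (G4), and the required degrees and height. Let $p\in[q,2q)$ be a power of two. By \eqref{eq:moments} and Markov's inequality, each leaf or copy node in a copy of the core has $\Gamma_v>e\kappa Ap^{C_0}$ with probability at most $e^{-q}$. A union bound gives (G3) with $\Lambda=Cg^{-2}q^2\cdot e\kappa Ap^{C_0}$.
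\end{proof}

\subsection{From Circuits to Programs}

\begin{lemma}\label{lem:program}
The output law of a polynomial-size randomized circuit of depth $\tO(L\Delta)$ is the output law of a program of length $A\le L+O(\log^2n)$ and width $\poly(n)$ whose maps have depth $\tO(\Delta)$. If the circuit is deterministic, then $b^1,\dots,b^A$ are determined by the prompt.
\end{lemma}

\begin{proof}
Let $S\ge n'$ bound the total number of prompt bits, random bits and gates. Cut the circuit into $\lceil L\rceil$ consecutive slices of depth $\tO(\Delta)$. Let $\sigma_j\in\{\pm1\}^S$ list the prompt, the random bits and the values of the gates in the first $j$ slices, with $+1$ in all other positions. Take the code of Theorem~\ref{thm:code}. Throughout, unused coordinates of a stage are ignored on input and set to $+1$ on output.

The first stages compute $\mathrm{Enc}(\sigma_0)$, reading the random bits from $b^0$ and treating the prompt as constant. By inserting trees of identity gates, we make the encoder a layered circuit of fan-in and fan-out at most two, polynomial width and depth $O(\log^2S)$. Let $F_\ell$ be the multilinear extension of its $\ell$-th layer. On the cube, the Jacobian has entries in $[-1,1]$, with at most two nonzero entries in each row and column. So $F_\ell$ is $2$-Lipschitz.

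Each remaining stage executes one slice. For slice $j$, let $G_j(\sigma)\in\{\pm1\}^{W'}$ be the encoding of the state obtained by applying that slice to $\sigma$. For the last slice, let $G_j(\sigma)$ instead be the resulting output, padded with $+1$. On the first $W'$ coordinates define
\[
F(b)=\sum_{\sigma}\Big(1-\frac{\|b-\mathrm{Enc}(\sigma)\|}{\sqrt{\zeta W'}}\Big)_+G_j(\sigma).
\]
Suppose that the term indexed by $\sigma$ is nonzero. Each disagreement between $\sign b$ and $\mathrm{Enc}(\sigma)$ contributes at least one to the squared distance, so there are fewer than $\zeta W'$ of them. Hence $\sigma=\mathrm{Dec}(\sign b)$. It follows that at most one term is nonzero at any point, and that $F$ has depth $\tO(\Delta)$. Each term is $\zeta^{-1/2}$-Lipschitz, and the terms are nonzero on disjoint open balls, so $F$ is $\zeta^{-1/2}$-Lipschitz. Finally, $F(\mathrm{Enc}(\sigma))=G_j(\sigma)$.
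\end{proof}

\subsection{From Programs to Models}

Fix a program of length $A$ and an $(A,q,\Lambda)$-gadget, and apply Section~\ref{sec:construction}. In this subsection $P$ denotes a factor bounded by $\poly(A,W,q)$, which may change between lines. Both $|\gT|$ and $d$ are such factors. By (G1),
\[
\tau_--\tau_+\le\frac{\gamma_+-\gamma_-}{\gamma_-(1+\gamma_-)}\le\frac1{4A(1+\gamma_-)},\qquad\tau_+\ge\frac1{1+\gamma_+}\ge\frac1{2(1+\gamma_-)} .
\]
So every $\tau_\ell$ lies in $[\tau_+/2,\tau_+]$. At all times, all entries of $\gamma$ and $\alpha$ are therefore $O(\log A)$.

\begin{lemma}[Regularity]\label{lem:reg}
The law $p_0^c$ satisfies Assumption~\ref{ass:iso}. The map $s_t^c$ is bounded by $P$ and is $O(h^2\Lambda\log^2A)$-Lipschitz.
\end{lemma}

\begin{proof}
By (G4), given all spins of height one, the leaves are uniform and pairwise independent. So they have mean zero and identity covariance, and the forward process preserves both.

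By Lemma~\ref{lem:bp}(c), $\|\nabla\Gamma_u\|\lesssim hH_v^{3/2}$ for all $u\preceq v$. The same bound holds for the local Lipschitz constant of their maximum $H_v$. Now $\chi_v$ vanishes unless $H_v<2\Lambda$, so it is $O(h\sqrt\Lambda)$-Lipschitz. By the product rule:
\begin{itemize}[leftmargin=1.5em]
\item $\widetilde m_v$ is bounded by $1$ and is $O(h\sqrt\Lambda)$-Lipschitz;
\item $\widetilde g_v$ is bounded in norm by $\sqrt{2\Lambda}$ and is $O(h\Lambda)$-Lipschitz.
\end{itemize}
Thus $\widetilde m_v\widetilde g_v$ is $O(h\Lambda)$-Lipschitz. Across all blocks, nodes of a given height read and write disjoint coordinates. So the sums over $v$ in \eqref{eq:network} form an $O(h^2\Lambda)$-Lipschitz map of $\R^d$.

For the same reason, $y\mapsto(\widetilde m^\ell)_\ell$ is $O(h\sqrt\Lambda)$-Lipschitz, and hence so is $y\mapsto(\widehat b^\ell)_\ell$. The entries of $\widehat b$ lie in $[-1,1]$. Between two points $y$ and $y'$, the remaining part of $\Phi$ therefore changes by at most
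\[
\sqrt{2\Lambda}\,\|\widehat b(y)-\widehat b(y')\|+O(h\Lambda)\|y-y'\|\lesssim h\Lambda\|y-y'\| .
\]
The scalings in \eqref{eq:network} contribute a factor $O(\log^2A)$. Each coordinate of $\Phi$ is at most $h+2$ in absolute value by Lemma~\ref{lem:bp}(b), which gives boundedness.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:acc}
For every $t\ge0$, we have $\E_{p_t^c}\|s_t^c-\nabla\log p_t^c\|^2\le Pe^{-q}$. The decoder is $P$-Lipschitz, and $R(x_0)$ equals the output of the program with probability at least $1-Pe^{-q}$.
\end{lemma}

\begin{proof}
Let $\Phi_*(y)$ be the posterior mean of all leaves, and let $\bar b=\E[b\mid y]$. Applying \eqref{eq:tweedie} with a separate SNR in each block gives $\nabla\log p_t^c(x)=-(1+\gamma)x+\alpha\Phi_*(\alpha x)$. Each coordinate of $x_t$ is at most $1+|\xi|$ in absolute value, so clipping contributes a squared error of $Pe^{-q}$. It remains to bound $\E\|\Phi-\Phi_*\|^2$.

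The blocks are independent given $b$. In a block with root spin $\pm1$, the posterior mean of the leaves is $\nabla\log Z^\pm$. By \eqref{eq:logZ},
\[
\Phi_*^{\ell,i}=\bar b_i^\ell\,\nabla\lambda_o+\sum_v\varsigma_vm_v\nabla\lambda_v .
\]
By (G3) and Lemma~\ref{lem:bp}(d), all cutoffs equal one outside an event of probability $Pe^{-q}$. Since $\Phi$ and $\Phi_*$ are bounded by $P$, that event contributes $Pe^{-q}$. Outside it,
\begin{equation}\label{eq:diff}
\Phi^{\ell,i}-\Phi_*^{\ell,i}=(\check b_i^\ell-\bar b_i^\ell)\,\nabla\lambda_o(y^{\ell,i}),
\end{equation}
where $m^\ell=(m_o(y^{\ell,i}))_i$, $\check b^0=m^0$ and $\check b^\ell=F_\ell(m^{\ell-1})$.

Call a stage \emph{hidden} if its SNR is at most $\gamma_-$, and \emph{visible} if its SNR is at least $\gamma_+$. By \eqref{eq:offset}, whenever $\ell'<\ell$, either stage $\ell'$ is visible or stage $\ell$ is hidden. By (G2) and Lemma~\ref{lem:bp}(d), a visible stage satisfies
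\begin{equation}\label{eq:visible}
\E\|m^\ell-b^\ell\|^2=W(1-\theta)\le We^{-2q}.
\end{equation}
We bound the second moment of the right side of \eqref{eq:diff} in four cases. Since $\Gamma_o\le|\gT|$, in the last three it suffices to bound $\E\|\check b^\ell-\bar b^\ell\|^2$.

\emph{Stage $\ell$ is hidden.} By (G4), each child $u$ of the root has $\theta_u=\sqrt\theta\le e^{-q}$. Lemma~\ref{lem:bp}(b) and (d) give $\E\Gamma_o\le2\theta_u\E\Gamma_u\le Pe^{-q}$. Also $|\check b_i^\ell-\bar b_i^\ell|\le2$.

\emph{Stage $\ell\ge1$ is not hidden.} Then stage $\ell-1$ is visible. By Jensen's inequality and \eqref{eq:visible},
\[
\E\|\check b^\ell-\bar b^\ell\|^2\le\E\|F_\ell(m^{\ell-1})-F_\ell(b^{\ell-1})\|^2\lesssim We^{-2q}.
\]

\emph{Stage $0$ is visible.} Likewise, $\E\|m^0-\bar b^0\|^2\le\E\|m^0-b^0\|^2\le We^{-2q}$.

\emph{Stage $0$ is not visible.} Then all later stages are hidden. Let $\mathbb Q$ be the law of $(b^0,y)$ obtained by giving every later block a fresh uniform root spin. For a hidden block, the law with a fixed root spin is at total variation $\frac12\E|m_o|\le e^{-q}$ from the law with a uniform one. So $\mathbb Q$ is within $AWe^{-q}$ of the true law. Put $\phi(y)=\bar b_i^0-m_i^0$. Under the true law,
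\[
\E\phi^2=\E[(b_i^0-m_i^0)\phi].
\]
The integrand on the right is bounded by $4$. Its mean under $\mathbb Q$ is zero, because $\E_{\mathbb Q}[b_i^0\mid y]=m_i^0$. Hence $\E\phi^2\le8AWe^{-q}$.

Summing over blocks proves the first claim. At $t=0$, stage $A$ has SNR $\gamma_+$ and is visible. We have $R_i=b_i^A$ whenever $|m_i^A-b_i^A|\le1/2$, so \eqref{eq:visible} and Markov's inequality bound the decoding error. The Lipschitz bound on $R$ follows from $\Gamma_o\le|\gT|$.
\end{proof}

\subsection{Overall Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The inclusion $\Samp(L\Delta)\subseteq\Diff(L,\Delta)$.} Fix $a$, and take a circuit with error $n^{-a-1}$. Convert it into a program by Lemma~\ref{lem:program}. Use the gadget of Theorem~\ref{thm:gadget}, with $q=O(\log n)$ large enough that $Pe^{-q}\le n^{-2a-2}$. Then $h=O(\log n)$ and $\Lambda=\tO(L)$. Lemmas~\ref{lem:reg} and~\ref{lem:acc} give all of Assumptions~\ref{ass:acc}--\ref{ass:dec} except the depth bounds.

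For these, use Lemma~\ref{lem:bp}(a), \eqref{eq:partial} and the chain rule. They compute all $\lambda_v$, $\nabla\lambda_v$ and $H_v$ with polynomially many elementary operations arranged in $\tO(1)$ layers. On inputs of polynomial magnitude, $|\lambda_v|\le\|y\|_1\le\poly(n)$. So every divisor and every argument of a logarithm is at least $2^{-\poly(n)}$, and polynomial working precision suffices. The real constants of the gadget are hardwired to that precision. By Theorem~\ref{thm:arith}, the decoder has depth $\tO(1)$. The score needs in addition one parallel application of the maps $F_\ell$. These are Lipschitz, so they tolerate rounded inputs, and the total depth is $\tO(\Delta)$.

\textbf{The inclusion $\Diff(L,\Delta)\subseteq\Samp(L\Delta)$.} Fix $a$, and take a model with $\delta=n^{-a-1}$. Let $L_s=\tO(L)$ and $L_R\le\poly(n)$ be Lipschitz bounds for $s$ and $R$, both at least one. Put $T=\lceil\log(d/\delta^2)\rceil$. Choose inverse-polynomial powers of two $\eta\le\delta/(16L_R^2d)$ and $\epsilon\le\eta^2\delta^2/d$, and put $M=(T-\eta)/\epsilon$.

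By Theorem~\ref{thm:benton} and Pinsker's inequality, $\TV(p_\eta^c,\mathrm{Law}(Y_M))\lesssim\delta\sqrt T$. Also
\[
\E\|x_\eta-x_0\|^2=2d(1-e^{-\eta/2})\le d\eta .
\]
Markov's inequality and Assumption~\ref{ass:dec} now give a coupling in which, with probability $1-O(\delta\sqrt T)$, the point $R(Y_M)$ is within $1/4$ of a sample from $\mu^c$. It suffices to compute $Y_M$ to within $1/(4L_R)$, evaluate $R$ to within $1/4$, and take signs.

Unrolling \eqref{eq:ei} shows that the path $Y$ is a fixed point of the map
\[
\Psi(Y)_j=V_j+\sum_{i=1}^{j}2(1-e^{-\epsilon/2})\,e^{i\epsilon/2}\,s^c_{t_{j-i}}(Y_{j-i}),
\]
where $V_j$ is an explicit linear combination of the Gaussians. Use the norm
\[
\|Y\|_*=\max_{j\le M}e^{-(2L_s+1/2)j\epsilon}\|Y_j\| .
\]
In this norm, $\Psi$ has Lipschitz constant at most $L_s\epsilon\sum_{i\ge1}e^{-2L_si\epsilon}\le1/2$. Since $s$ and $e^T$ are polynomially bounded, $\|Y-V\|_*\le\poly(n)$.

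Start from an approximation of $V$ and apply $\Psi$ a total of $K$ times, each time with error at most $2^{-K}$ at every grid point. The final error at the endpoint is at most $e^{(2L_s+1/2)T}\,2^{-K}\poly(n)$. So $K=O(L_s\log n)$ suffices.

The Box--Muller transform produces the Gaussians from polynomially many random bits in depth $\tO(1)$. Outside an event of probability $\delta$, they are polynomially bounded and accurate to the required polynomial number of digits. All iterates are then polynomially bounded. Each application of $\Psi$ consists of $M$ parallel score evaluations and weighted sums, so it has polynomial size and depth $\tO(\Delta)$. The total depth is $\tO(L\Delta)$, and the error is $O(\delta\sqrt T)\le n^{-a}$.
\end{proof}

\section{Details for the Lipschitz True Score}\label{app:true}

\subsection{The Gadget}

\begin{lemma}\label{lem:global}
Fix $\beta\in(0,1]$. For all integers $A,q\ge2$ there is an $(A,q,\Lambda)$-gadget with $\Lambda=O(A^{1+\beta}q^2)$ such that $H_o(y)\le\Lambda$ for every $y$.
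\end{lemma}

\begin{proof}
Start from a parity node of strength one over three leaves, for which $H_o=1$ everywhere. Take $\gamma_-=1$ and $\gamma_+=1+1/(4A)$. Here $\theta=\theta_0^3$, where $\theta_0$ is the function of a single leaf. On $[1,2]$, the function $\theta_0$ is bounded away from $0$ and $1$, and $\theta_0'\ge(1-\theta_0)^2$ by Lemma~\ref{lem:deriv}. So $\theta(\gamma_+)-\theta(\gamma_-)\gtrsim1/A$. Now apply Lemma~\ref{lem:amp}.
\end{proof}

\subsection{Overall Bound}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
Repeat the first half of the proof of Theorem~\ref{thm:main} with the gadget of Lemma~\ref{lem:global}. This gives a model with parameters $(L^{1+\beta},\Delta)$ and accuracy $n^{-a}$.

By Lemma~\ref{lem:program}, the stages $b^1,\dots,b^A$ are determined by $c$, while the entries of $b^0$ are independent. So $p_t^c$ is a product over blocks. In a block of stage $\ell\ge1$, the Hessian of its logarithm is
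\[
-(1+\gamma)I+\alpha^2\,(\nabla^2\log Z^\pm)(\alpha x^{\ell,i}).
\]
In stage $0$ the same formula holds with $Z$ in place of $Z^\pm$. By Lemma~\ref{lem:bp}(c) and the pointwise bound $H_o\le\Lambda$, each of these matrices has norm $O(h^2\Lambda\log^2A)=\tO(L^{1+\beta})$. The full Hessian is block diagonal, so Assumption~\ref{ass:true} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:true}]
Let $f$ be a Boolean function with polynomial-size circuits of depth $\tO(D)$. Theorem~\ref{thm:true} gives a model with parameters $(D^{1+\beta},1)$. By hypothesis, a randomized polynomial-size circuit of depth $\tO(D^{1-\beta^2})$ then outputs $f(c)$ with probability at least $2/3$, for every $c$.

The majority of $O(n)$ independent runs errs with probability below $2^{-n}$. So one fixed choice of the random bits works for all prompts \cite{adleman}, and $f$ has deterministic polynomial-size circuits of depth $\tO(D^{1-\beta^2})$. Starting from $D=\poly(n)$, a constant number of repetitions brings the depth below $n^{\beta'}$ while keeping the size polynomial.
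\end{proof}

\end{document}
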